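# View-Conditioned Causality and Delete-Propagation with Self-Joins: No Dichotomy Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all tuples are endogenous, a query answer has a view-conditioned cause exactly when it can be deleted from the view without losing another answer. For conjunctive queries without self-joins, this problem is known to be in P or NP-complete, and a syntactic test tells which. We show that, unless P = NP, neither fact survives self-joins. In data complexity, under set semantics and with all tuples endogenous, some conjunctive query has an NP-intermediate problem, and no algorithm recognizes the tractable queries. Both results hold already over unary and binary relations. With relations of higher arity, they also hold for minimizing view side-effects. For unions of conjunctive queries with constants, we further obtain a fixed view whose problem is polynomial-time Turing equivalent to integer factoring.

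---

A user who finds a wrong tuple in a view often trusts the rest of that view. A useful explanation should then point to source tuples that account for the wrong tuple and can be removed without disturbing the others. This is *view-conditioned causality* (Meliou et al., 2011). It refines causality for query answers (Meliou et al., 2010), which is based on the actual causation of Halpern and Pearl (2005).

The same situation is studied in the area of view-updates. In *delete-propagation*, an answer must be removed by deleting source tuples, and the other answers that disappear form the *view side-effect*. Buneman et al. (2002) proved that avoiding all side-effects is NP-hard for some conjunctive views. Salimi and Bertossi (2015) connected the two areas: a view-conditioned cause exists exactly when a side-effect-free deletion does. They derived NP-completeness for the existence of such causes (see also Bertossi and Salimi, 2017).

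Since a view is fixed while its data change, one wants to know *which* views are hard. Kimelfeld et al. (2012) answered this for conjunctive queries without self-joins. Those with a property called *head domination* are tractable, and all others are NP-complete. The classification was extended to functional dependencies (Kimelfeld, 2012) and to the deletion of several answers (Kimelfeld et al., 2013), always without self-joins. The case of self-joins has remained open (Makhija and Gatterbauer, 2023, 2025). For the companion problem of minimizing *source* side-effects, dichotomies are known for some classes of queries with self-joins over binary relations (Freire et al., 2020; Bodirsky and Semanišinová, 2026).

In this work we settle the question for view side-effects in the negative, assuming P ≠ NP. We follow the general strategy of Feder and Vardi (1998), which is to show that a family of problems is rich enough for the diagonalization of Ladner (1975).

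The difficulty lies in the upper bound. A conjunctive query has no disjunction, negation or inequality with which to reject a malformed encoding. Yet it must avoid NP-hardness over all instances and all answers that might be deleted. We achieve this with a query under which each nondeterministic choice takes effect only at the end of a long chain of implications. The chain traces a run of a counter machine, and the machine determines how many choices an instance can contain.

Our results are the following.

1. For conjunctive queries (CQs), with all tuples endogenous:

   (a) For every nondecreasing, logspace computable $g(n)\le n$, some CQ has a side-effect-free deletion problem equivalent to satisfiability of circuits with $g(n)$ inputs (Theorem 3.3).

   (b) If P ≠ NP, some CQ has a problem that is neither in P nor NP-hard (Theorem 3.4), and tractability is undecidable (Theorem 3.5).

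   (c) The queries need no constants. They can be chosen over unary and binary predicates. Alternatively, they can be chosen with two free variables and head domination, and then the results also cover side-effect minimization.

2. For unions of CQs (UCQs) with constants, with or without exogenous tuples:

   (a) For every NP verifier, some view captures the existence of a certificate that satisfies a given circuit (Theorem 4.1).

   (b) For one fixed view, deciding whether an answer has a view-conditioned cause is Turing equivalent to factoring (Corollary 4.2).

## 1 PRELIMINARIES AND DECISION PROBLEMS

An instance $D$ is a finite set of ground atoms, called tuples. A CQ is an existentially quantified, non-empty conjunction of relational atoms. It has a *self-join* if a predicate occurs in it more than once. The set of answers to $\mathcal Q$ on $D$ is $\mathcal Q(D)$. A *witness* for an answer is a satisfying assignment that produces it, and we use the same word for the set of tuples that the assignment uses.

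Queries are fixed, so all bounds concern data complexity. We write $\equiv$ for equivalence under polynomial-time many-one reductions. When a reduction determines the answer by itself, it outputs a fixed instance with that answer.

### 1.1 VIEW-CONDITIONED CAUSES AND VIEW SIDE-EFFECTS

**Definition 1.1.** Let $\mathcal Q$ be a monotone query and $\bar a\in\mathcal Q(D)$.

(a) A *solution* for $(D,\bar a)$ is a $D'\subseteq D$ with $\mathcal Q(D')=\mathcal Q(D)\smallsetminus\{\bar a\}$. The *view side-effect-free problem*, $\mathcal{VSEFP}(\mathcal Q)$, asks whether a solution exists.

(b) The *minimum view side-effect problem*, $\mathcal{MVSEP}(\mathcal Q)$, has a further input $k\ge0$. It asks whether some $D'\subseteq D$ loses $\bar a$ and at most $k$ other answers. □

For causality, $D$ is partitioned into *endogenous* tuples $D^n$ and *exogenous* tuples $D^x$.

**Definition 1.2.** A tuple $\tau\in D^n$ is a *view-conditioned cause* (VC-cause) for $\bar a\in\mathcal Q(D)$ if there is a $\Gamma\subseteq D^n$ such that $\mathcal Q(D\smallsetminus\Gamma)=\mathcal Q(D)$ and $D\smallsetminus(\Gamma\cup\{\tau\})$ is a solution. The problem $\mathcal{VCP}(\mathcal Q)$ asks whether $\bar a$ has a VC-cause. □

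A VC-cause exists iff some solution contains $D^x$ (Salimi and Bertossi, 2015). Indeed, if we pass from $D$ to such a solution one deletion at a time, the tuple whose deletion removes $\bar a$ is a VC-cause.

*Until Section 4, all tuples are endogenous.* Hence $\mathcal{VCP}(\mathcal Q)$ and $\mathcal{VSEFP}(\mathcal Q)$ coincide.

**Example 1.1.** Consider the view of papers that both cite and are cited:
$$\mathcal Q(x):\ \exists y\,w\,(\mathit{Cites}(x,y)\wedge \mathit{Cites}(w,x)).$$
On $\{\mathit{Cites}(p,a),\mathit{Cites}(a,b),\mathit{Cites}(b,c)\}$ its answers are $a$ and $b$. The only VC-cause for $a$ is $\mathit{Cites}(p,a)$. The tuple $\mathit{Cites}(a,b)$ must stay, because $b$ uses it through the second atom. If we add $\mathit{Cites}(c,p)$, every deletion removes at least two answers, and $a$ has no VC-cause. □

Group the atoms of a CQ into components by linking atoms that share an existential variable. The query has *head domination* if, for each component, some atom of the query contains all free variables of that component.

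**Theorem 1.1** (Kimelfeld et al., 2012; Kimelfeld, 2012). Let $\mathcal Q$ be a CQ without self-joins. If it has head domination, then $\mathcal{MVSEP}(\mathcal Q)$ is in P. Otherwise $\mathcal{VSEFP}(\mathcal Q)$ is NP-complete. □

### 1.2 LIMITED NONDETERMINISM

**Definition 1.3.** A *bound* is a nondecreasing function $g:\mathbb N\to\mathbb N$, with $g(n)\le n$, that is computable from $1^n$ in logarithmic space. We set
$$\mathit{SAT}_g:=\{(1^n,C)\mid C\text{ is a satisfiable Boolean circuit with at most }g(n)\text{ inputs}\}.\qquad\Box$$

If $g$ takes finitely many values, $\mathit{SAT}_g$ is in P. If $g(n)=n$ for all large $n$, it is NP-complete. For $g(n)=\min(n,\lfloor\log_2(n+1)\rfloor^k)$ it is complete for $\beta_k\mathrm P$, the class of problems decidable in polynomial time with $O(\log^k n)$ nondeterministic bits (Kintala and Fischer, 1980; Díaz and Torán, 1990).

## 2 SELECTIONS AND LIMITED NONDETERMINISM

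We connect circuits to views through an auxiliary problem. This section relates that problem to $\mathit{SAT}_g$, and Section 3 relates it to conjunctive views.

### 2.1 BACKGROUND ON SELECTIONS AND COUNTER MACHINES

**Definition 2.1.** A *test* is a Boolean UCQ $q$ over binary predicates, with no constants other than $0$ and $1$. A *block* of an instance $I$ is a non-empty set consisting of all its tuples $R(u,\cdot)$, for a given $R$ and $u$. A *selection* consists of one tuple from each block. The problem $\mathcal{SEL}(q)$ asks whether some selection of $I$ falsifies $q$. □

Selections are the repairs of Arenas et al. (1999) when first attributes are keys. Fontaine (2015) used them, together with UCQs, to encode conservative constraint satisfaction problems.

A *counter machine* has finitely many states, including $\mathit{in}$ and $\mathit{out}$, and $d$ counters over $\mathbb N$. It is nondeterministic, and starts in $\mathit{in}$ with all counters at zero. Each transition increments a counter, decrements a positive counter, or checks that a counter is zero.

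**Lemma 2.1.** From a logspace machine for a bound $g$ one can construct a counter machine with the following properties, for some polynomial $\pi$.

(a) If a run with all counters at most $N$ reaches $\mathit{out}$ with first counter $i$, then $1\le i\le g(N)$.

(b) If $1\le i\le g(n)$, some run with all counters at most $\pi(n)$ reaches $\mathit{out}$ with first counter $i$.

**Proof.** The machine increments its second counter to an arbitrary value $n$. It then computes $g(n)$ by the standard simulation (Fischer et al., 1968), without using the first counter. In this simulation one counter holds the input position. Two more hold the halves of the work tape as numbers of $O(\log n)$ bits, and head moves are multiplications and divisions by a constant. All values are thus polynomial in $n$.

Finally, the machine transfers between $1$ and $g(n)$ units to the first counter and stops in $\mathit{out}$. This gives (b). In (a), the guessed $n$ is at most $N$, so $i\le g(n)\le g(N)$. □

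### 2.2 A TEST THAT LIMITS THE NUMBER OF CHOICES

We first need relations that behave as partial functions on every instance. For a *pointer name* $f$, take two predicates $f^1,f^2$, and write
$$u\xrightarrow{f}y\quad\text{for}\quad f^1(u,y)\wedge f^2(u,y).$$
This pointer is *rigid* in $I$ if each of the two tuples forms a block by itself. The pattern is familiar from first-order rewriting under keys (cf. Wijsen, 2009).

A rigid pointer holds in every selection, and $u$ has at most one rigid $f$-pointer. If it has none, then either one of its two blocks is missing, or we can select from them tuples with different second arguments. Hence *some selection makes exactly the rigid pointers hold.*

**Example 2.1.** Let $I=\{f^1(u,y),f^2(u,y),f^1(u,y'),f^2(u,y')\}$. The selection $\{f^1(u,y),f^2(u,y')\}$ contains no pointer. An instance that offers two values for $f$ at $u$ therefore enforces neither. □

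Fix the machine of Lemma 2.1. We use a *family* $A$ of arity $1$, and a family $W_\sigma$ of arity $d+1$ for each state $\sigma$. A family $P$ of arity $r$ has its own pointer names $P_1,\dots,P_r$ and its own binary predicate $V_P$. For $b\in\{0,1\}$, define the *literal*
$$P^b(y_1,\dots,y_r):=\ \exists v\,\Big(V_P(v,b)\wedge\bigwedge_{j\le r}v\xrightarrow{P_j}y_j\Big).$$
It says that the *proposition* $P(\bar y)$ has been given value $b$. The remaining pointer names are $s,p,\mathit{mate},h_1,h_2,h_3$. Let
$$\mathit{Next}(x,y):=\ x\xrightarrow{s}y\ \wedge\ y\xrightarrow{p}x\ \wedge\ 0\xrightarrow{s}1\ \wedge\ 0\xrightarrow{p}0 .$$

The test $q_g$ has the following disjuncts, with all variables existentially quantified:

$$c\xrightarrow{h_1}u_1\wedge c\xrightarrow{h_2}u_2\wedge c\xrightarrow{h_3}u_3\wedge A^1(u_1)\wedge A^1(u_2)\wedge A^0(u_3),\tag{1}$$

$$A^0(e)\wedge W^0_{\mathit{in}}(e,0,\dots,0),\tag{2}$$

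$$W^1_\sigma(e,\bar r)\wedge \mathit{Step}(\bar r,\bar r')\wedge W^0_{\sigma'}(e,\bar r'),\tag{3}$$

$$W^1_{\mathit{out}}(e,e,r_2,\dots,r_d)\wedge e\xrightarrow{\mathit{mate}}u\wedge A^0(u).\tag{4}$$

There is one disjunct (3) for each transition from $\sigma$ to $\sigma'$. If the transition acts on counter $j$, then $\bar r$ and $\bar r'$ have the same variables outside position $j$. For an increment, $\mathit{Step}$ is $\mathit{Next}(r_j,r'_j)$. For a decrement, it is $\mathit{Next}(r'_j,r_j)$. For a zero check it is empty, and position $j$ of both sequences holds the constant $0$.

Falsifying (1) enforces Horn clauses. Falsifying (2)–(4) enforces the disjunction $A(e)\vee A(\mathit{mate}(e))$, provided the machine can output $e$.

**Proposition 2.2.** For every bound $g$, $\ \mathcal{SEL}(q_g)\equiv\mathit{SAT}_g$.

**Proof.** *From circuits to selections.* Let $C$ have inputs $\gamma_1,\dots,\gamma_k$, with $k\le g(n)$. We may assume that its other nodes are NAND gates and the constant $1$. Introduce variables $\gamma^+,\gamma^-$ for every node $\gamma$, and let $\Psi$ consist of:

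- the implications $\alpha^+\wedge\beta^+\to\gamma^-$, $\ \alpha^-\to\gamma^+$ and $\beta^-\to\gamma^+$, for each gate $\gamma=\mathrm{NAND}(\alpha,\beta)$;
- the unit clause $\gamma^+$ for the constant node, and $\neg\gamma^-$ for the output node;
- the clauses $\gamma_i^+\vee\gamma_i^-$, for $i\le k$.

An accepting evaluation of $C$ gives a model of $\Psi$. Conversely, given a model, set input $\gamma_i$ to $1$ iff $\gamma_i^+$ is true. By induction, a node $\gamma$ with value $1$ has $\gamma^+$ true, and one with value $0$ has $\gamma^-$ true. So the output is $1$.

Let $N=\max(1,k,\pi(n))$. The instance $I$ has elements $0,\dots,N$. We identify $\gamma_i^+$ with the number $i$, and take the other variables of $\Psi$ as new elements. Include these rigid pointers:

- $j\xrightarrow{s}j+1$ and $j+1\xrightarrow{p}j$ for $j<N$, and $0\xrightarrow{p}0$;
- $i\xrightarrow{\mathit{mate}}\gamma_i^-$ for $1\le i\le k$;
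- for each implication, pointers $h_1,h_2,h_3$ from a new element to its premises and conclusion, repeating a single premise.

Now consider the propositions $A(u)$, with $u$ a variable of $\Psi$, and $W_\sigma(i,\bar r)$, with $1\le i\le k$ and $\bar r\in\{0,\dots,N\}^d$. Give each such $P(\bar y)$ a new element $v$, rigid pointers $v\xrightarrow{P_j}y_j$, and the tuples $V_P(v,0),V_P(v,1)$. Omit any value excluded by a unit clause. Selections are then truth assignments that respect the unit clauses.

Suppose a selection falsifies $q_g$. By (1), it satisfies the implications. If $\gamma_i^+$ is false, then $W_{\mathit{in}}(i,\bar0)$ is true by (2). Applying (3) along the run from Lemma 2.1(b), some $W_{\mathit{out}}(i,i,\dots)$ is true. By (4), $\gamma_i^-$ is true. So $\Psi$ is satisfied.

Conversely, extend a model of $\Psi$ by giving every $W_\sigma(i,\bar r)$ the value of $\gamma_i^-$. This falsifies (1)–(4).

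*From selections to circuits.* Let $I$ be arbitrary.

*Step 1: a propositional formula.* The test is monotone in its pointers and literals. So we may fix the selection on pointer predicates in such a way that exactly the rigid pointers hold. Likewise, whenever a $V_P$-block offers a value outside $\{0,1\}$, we select it.

Call a remaining block $V_P(v,\cdot)$ a *carrier* of $P(\bar y)$ if all the pointers $v\xrightarrow{P_j}y_j$ are rigid. A block carries at most one proposition, and a remaining block that carries none is irrelevant. A proposition is *open* if it has a carrier and all its carriers offer both values.

We may require the carriers of an open proposition to agree. If a proposition has singleton carriers, we may require its other carriers to copy a fixed one of them. Neither change makes a new literal true. After these changes, each open proposition has one freely chosen value, and the literals of all other propositions have fixed truth values.

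Consider each ground instance of (1)–(4) whose pointers and non-open literals all hold. Form the clause that negates the conjunction of its open literals. The resulting formula $\Phi$ is computable in polynomial time, and it is satisfiable iff $I\in\mathcal{SEL}(q_g)$.

Only literals with superscript $0$ give positive occurrences in $\Phi$. So its only non-Horn clauses are of the form
$$B_e:\quad A(e)\vee W_{\mathit{in}}(e,\bar0).$$

*Step 2: removing non-Horn clauses.* An instance of (3) with both propositions open gives an implication in $\Phi$. For each clause $B_e$, let $Z_e$ consist of $W_{\mathit{in}}(e,\bar0)$ and everything reachable from it along these implications. Call $e$ *licensed* if $Z_e$ contains a proposition $W_{\mathit{out}}(e,e,\dots)$.

Suppose $e$ is not licensed. Then no member of $Z_e$ occurs in a clause from (4). Its members therefore occur negatively only in implications within $Z_e$ and in unit clauses. There are two cases.

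- Some member has a negative unit clause. Then $W_{\mathit{in}}(e,\bar0)$ is false in every model, and we replace $B_e$ by $A(e)$.
- No member has one. Then making all of $Z_e$ true preserves any model, and we replace $B_e$ by $W_{\mathit{in}}(e,\bar0)$.

Each replacement preserves satisfiability and introduces no negative occurrence. So we can perform all of them.

*Step 3: counting licensed elements.* Rigid pointers are partial functions, so $\mathit{Next}$ is a partial injection. Moreover, $\mathit{Next}(x,0)$ never holds. Its conjuncts $0\xrightarrow{p}x$ and $0\xrightarrow{p}0$ would give $x=0$, and then $0\xrightarrow{s}0$ would contradict $0\xrightarrow{s}1$.

Following $\mathit{Next}$ from $0$ as far as possible therefore gives distinct elements $e_0=0,e_1,\dots,e_N$, with $N\le|I|$. They are closed under $\mathit{Next}$ and its inverse.

By induction along implications, each member of $Z_e$ has the form $W_\sigma(e,e_{i_1},\dots,e_{i_d})$, where the machine reaches $(\sigma,i_1,\dots,i_d)$ with all counters at most $N$. By Lemma 2.1(a), every licensed element is among $e_1,\dots,e_{g(N)}$.

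Thus at most $g(|I|)$ non-Horn clauses remain. Construct a circuit $C$ with one input for each. The inputs choose one disjunct from each of these clauses, and $C$ tests the resulting Horn formula for satisfiability. The reduction outputs $(1^{|I|},C)$. □

## 3 VIEW-UPDATES FOR CONJUNCTIVE QUERIES

We now express any selection problem by a single conjunctive view. The answers to be preserved will demand a tuple from each block. The answer to be deleted will survive when the retained tuples satisfy the test. We simulate a union inside a CQ by letting unused disjuncts match dummy tuples, a known device (see, e.g., Gottlob and Papadimitriou, 2003).

### 3.1 VIEW DELETIONS VS. SELECTIONS

**Proposition 3.1.** From a test $q$ one can construct a constant-free CQ $\mathcal Q(x,z)$ with head domination, such that
$$\mathcal{VSEFP}(\mathcal Q)\equiv\mathcal{MVSEP}(\mathcal Q)\equiv\mathcal{SEL}(q).$$

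**Proof.** Write $q=q_1\vee\dots\vee q_m$ with disjoint variables, repeating a disjunct if necessary so that $m\ge2$. For each predicate $R$ of $q$ and each $i\le m$, introduce a predicate $R_i(s,t,\bar w;u,y)$, where $\bar w$ has length $m$. We call $(s,t)$ the *tag* of the tuple and $\bar w$ its *code*. Let $\bar c_i(s,t)$ be the code with $t$ in position $i$ and $s$ elsewhere.

Obtain $q_i[s,t,\bar w]$ from $q_i$ by replacing $0,1$ with $s,t$, and each atom $R(u,y)$ with $R_i(s,t,\bar w;u,y)$. Define

$$\begin{aligned}
K(x,z)&:=\exists\bar w\ \textstyle\bigwedge_i q_i[x,z,\bar w],\\
\mathit{Copy}_R(s,t;u,y)&:=\textstyle\bigwedge_i R_i(s,t,\bar c_i(s,t);u,y),\\
\mathit{Pad}(s,t)&:=\textstyle\bigwedge_R\bigwedge_{i\ne j}\bigwedge_{u,y\in\{s,t\}}R_i(s,t,\bar c_j(s,t);u,y),\\
M_R(x)&:=\exists s\,t\,y\ \mathit{Copy}_R(s,t;x,y),\\
M_*(x)&:=\exists s\,t\,(L(x,s,t)\wedge\mathit{Pad}(s,t)).
\end{aligned}$$

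With $L,U,G$ new predicates, the view is
$$\mathcal Q(x,z):\quad U(x)\wedge G(x,z)\wedge G(z,x)\wedge K(x,z)\wedge M_*(x)\wedge\bigwedge_R M_R(x).$$

The atom $G(x,z)$ gives head domination. Deleting $G(a,b)$ removes the answer $(a,b)$ and at most one other, namely $(b,a)$. Hence $\mathcal{MVSEP}(\mathcal Q)$ is trivial for $k\ge1$, and equivalent to $\mathcal{VSEFP}(\mathcal Q)$.

Fix $a\ne b$, and read them as $0,1$ when evaluating $q$. For an instance $J$, let $\mathit{Copy}(J)$ collect the tuples of $\mathit{Copy}_R(a,b;u,y)$ for all $R(u,y)\in J$. We claim that
$$\mathit{Copy}(J)\not\models K(a,b),\qquad\text{and}\qquad \mathit{Copy}(J)\cup\mathit{Pad}(a,b)\models K(a,b)\iff J\models q.\tag{5}$$
The codes $\bar c_i(a,b)$ are distinct. Without padding, $\bar w$ would have to equal all of them. With padding, $\bar w$ must be some $\bar c_j(a,b)$. Each conjunct with $i\ne j$ is then satisfied by sending its variables to $a$, while the $j$-th conjunct sees exactly $J$. This proves (5).

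*From deletions to selections.* Let $(a,b)\in\mathcal Q(D)$. If $a=b$, or if $(b,a)$ is not an answer, deleting $G(a,b)$ gives a solution. If no other answer has first component $a$, deleting $U(a)$ does.

In the remaining case, the other answers preserve every conjunct of $\mathcal Q(a,b)$ except $K(a,b)$. A solution must therefore falsify $K(a,b)$.

Call the $R_i$-tuples with tag $(a,b)$ *critical*. The formula $K(a,b)$ uses only critical tuples, and $K(x,z)$ uses none for any other pair. So we may keep all non-critical tuples.

Let $X$ be the set of first components of the other answers. It remains to preserve $M_*(u)$ and every $M_R(u)$, for $u\in X$. Each witness of one of these formulas has a single tag. Call the formula *binding* if all its witnesses in $D$ have tag $(a,b)$. The non-binding formulas are already preserved. Put
$$I:=\{R(u,y)\mid u\in X,\ M_R(u)\text{ is binding, and }D\models\mathit{Copy}_R(a,b;u,y)\}.$$

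A set of critical tuples preserves the other answers iff it contains $\mathit{Copy}(J)$ for some selection $J$ of $I$ and, when some $M_*(u)$ is binding, also contains $\mathit{Pad}(a,b)$. By monotonicity, we need keep no other critical tuple. By (5), a solution always exists if no $M_*(u)$ is binding. Otherwise one exists iff $I\in\mathcal{SEL}(q)$, after a bijective renaming that sends $a,b$ to $0,1$.

*From selections to deletions.* Given $I$, let $X$ consist of its elements together with $0,1$. Take a new element $*$, and let
$$E:=\{(0,1),(1,0)\}\cup(X\times\{*\}).$$
Let $D$ contain:

- $U(u)$ and $L(u,0,1)$, for $u\in X$;
- $G(x,z)$ and $G(z,x)$, for $(x,z)\in E$;
- for $(x,z)\in E$, the atoms of $K(x,z)$ with all existential variables set to $*$;
- $\mathit{Pad}(0,1)$, and $\mathit{Copy}(I)$ with tag $(0,1)$;
- $\mathit{Copy}_R(*,*;u,*)$, whenever $u\in X$ and $I$ has no block $R(u,\cdot)$.

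Then $\mathcal Q(D)=E$. Apply the preceding analysis to the answer $(0,1)$. Both $(1,0)$ and $(0,*)$ are answers, and every $M_*(u)$ is binding. The tuples in the third item occur in no witness of an $M_R$, since $\bar c_i(x,z)$ contains $x\ne *$. So the extracted instance is $I$ itself, and a solution exists iff $I\in\mathcal{SEL}(q)$. □

### 3.2 VIEWS OVER BINARY RELATIONS

Tags prevent the other answers from making unintended demands on the tuples of the test. Binary tuples have no room for tags. We replace them by a consequence of the requirement that exactly one answer be lost: it can force a unary subquery to have a unique answer.

**Proposition 3.2.** From a test $q$ one can construct a constant-free CQ $\mathcal Q'$, over unary and binary predicates, such that $\mathcal{VSEFP}(\mathcal Q')\equiv\mathcal{SEL}(q)$.

**Proof.** In each disjunct of $q$, replace each constant $b\in\{0,1\}$ with a new variable $u_b$ and add a unary atom $O_b(u_b)$. Add also the disjunct $\exists u\,(O_0(u)\wedge O_1(u))$. Call the resulting disjuncts $q_1,\dots,q_m$. Below, $R$ ranges over the original predicates of $q$.

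Take new binary predicates $S,T_1,\dots,T_m$. Obtain $q_i^w$ from $q_i$ by adding the atom $T_i(w,u)$ for each of its variables $u$, and let
$$K(x):=\exists w\,\Big(S(x,w)\wedge\bigwedge_i q_i^w\Big).$$

We use *marker* variables $t,\delta,o_0,o_1,c_1,\dots,c_m$. Each marker $\kappa$ has its own unary predicate $\mathit{Is}_\kappa$. Let $\mathit{Base}$ be the conjunction of:

- $\mathit{Is}_\kappa(\kappa)$, for every marker $\kappa$;
- $S(t,c_i)$, $T_i(c_i,t)$, $T_i(c_i,o_0)$ and $T_i(c_i,o_1)$, for every $i$;
- $T_i(c_j,\delta)$, for all $i\ne j$;
- $O_0(o_0)$, $O_1(o_1)$, $O_0(\delta)$ and $O_1(\delta)$;
- $R(\delta,\delta)$ and $R(t,\delta)$, for every $R$.

With the markers existentially quantified, define
$$\mathcal Q_0(x):\quad \mathit{Base}\wedge K(x)\wedge\bigwedge_iT_i(c_i,x)\wedge\bigwedge_R\exists y\,R(x,y).$$
The *guards* are the unary queries $\mathit{Is}_\kappa(z)$ and
$$H_i(z):=\exists c\,u\,(\mathit{Is}_{c_i}(c)\wedge T_i(c,u)\wedge T_i(z,u)).$$
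The view has two further free variables $z_H,z'_H$ for each guard $H$:
$$\mathcal Q':\quad\mathcal Q_0(x)\wedge\bigwedge_H\big(H(z_H)\wedge H(z'_H)\big).$$

*From deletions to selections.* Fix $D$ and an answer to be deleted.

*Step 1: the guards.* On every instance, the answers to $\mathcal Q'$ form a Cartesian product. Suppose a guard $H$ has at least two answers on $D$. Changing coordinate $z_H$ of the given answer produces another answer, and so does changing $z'_H$. Every product containing these two contains the given answer. So no solution exists.

Assume, then, that every guard has exactly one answer. Since $\mathit{Base}$ makes all guards non-empty, on every $D'\subseteq D$ the answers to $\mathcal Q'$ are those to $\mathcal Q_0$, extended by one fixed sequence. Thus the task is to delete some $a\in\mathcal Q_0(D)$.

The markers now denote fixed elements, for which we use the same names. The unique answer to $H_i$ is $c_i$, so
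$$T_i(c_i,u),\ T_i(w,u)\in D\ \Longrightarrow\ w=c_i.\tag{6}$$

*Step 2: easy cases.* If $a$ is the only answer, the empty instance is a solution. If $a\ne t$, deleting all tuples $S(a,\cdot)$ gives a solution. So let $a=t$, and put
$$X:=\mathcal Q_0(D)\smallsetminus\{t\}\ne\emptyset,\qquad Y:=X\cup\{t,o_0,o_1\}.$$
Every solution contains
$$F:=\mathit{Base}\cup\{T_i(c_i,u)\mid u\in X,\ i\le m\}.$$
On subinstances of $D$ that contain $F$, the formula $\mathcal Q_0(t)$ is equivalent to $K(t)$.

If $\delta\in Y$, or if $c_i=c_j$ for some $i\ne j$, then $F$ contains a tuple $T_i(c_i,\delta)$. In that case $F\models K(t)$, with $w=c_i$ and all other variables sent to $\delta$. If $o_0=o_1$, then again $F\models K(t)$, by matching the added disjunct at $o_0$ and the others at $\delta$. In these cases there is no solution, so we assume that none of them occurs.

For $u\in X$, call a witness of $K(u)$ *foreign* if $w\notin\{c_1,\dots,c_m\}$. A non-foreign witness, together with $F$, yields $K(t)$. So if some $u\in X$ has no foreign witness, there is no solution. Assume that each has one. By (6), a foreign witness sends every variable of every $q_i$ outside $Y$.

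*Step 3: the selection instance.* Let $I$ be the union of those blocks $R(u,\cdot)$ of $D$ that have $u\in X$ and all second arguments in $Y$. Read $o_0,o_1$ as $0,1$. We claim that a solution exists iff $I\in\mathcal{SEL}(q)$.

A solution preserves $X$, so it contains a selection $J$ of $I$. If $J\models q$, some $q_j$ is matched inside $Y$. Taking $w=c_j$ and matching the other disjuncts at $\delta$ gives $K(t)$, which is impossible. Hence $J\not\models q$.

Conversely, let $J$ be a selection with $J\not\models q$. Let $D'$ consist of:

- $F$ and $J$;
- one foreign witness of $K(u)$ for each $u\in X$;
- one tuple $R(u,y)$ with $y\notin Y$ from each block $R(u,\cdot)$ of $D$, with $u\in X$, that is not in $I$.

Then $X\subseteq\mathcal Q_0(D')$. Suppose $D'\models K(t)$. The only tuples $S(t,w)$ in $D'$ come from $\mathit{Base}$, so $w=c_j$ for some $j$. The tuples $T_j(c_j,u)$ in $D'$ all have $u\in Y$, so $q_j$ is matched inside $Y$. The only tuples available to it there are those of $J$, together with $O_0(o_0)$ and $O_1(o_1)$. As $o_0\ne o_1$, this is not the added disjunct. Hence $J\models q$, a contradiction. So $D'$ is a solution.

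*From selections to deletions.* Given $I$, let $X$ consist of its elements together with $o_0:=0$ and $o_1:=1$. Take distinct new elements for the other markers, and one more, $*$. Let $D$ contain:

- $I$, and $F$ as defined above;
- $R(u,\delta)$, whenever $u\in X$ and $I$ has no block $R(u,\cdot)$;
- $S(u,*)$, for $u\in X\cup\{t\}$;
- all the tuples $T_i(*,*)$, $R(*,*)$, $O_0(*)$ and $O_1(*)$.

Each guard has one answer, $\mathcal Q_0(D)=X\cup\{t\}$, and $*$ supplies foreign witnesses. For the answer with $x=t$, the preceding analysis reaches Step 3 and extracts $I$ itself. □

### 3.3 THE COMPLEXITY OF VIEW-CONDITIONED CAUSALITY

Propositions 2.2, 3.1 and 3.2 together give our main theorem. Recall that all tuples are endogenous, so each statement about $\mathcal{VSEFP}$ is also one about $\mathcal{VCP}$.

**Theorem 3.3.** From a logspace machine for a bound $g$ one can construct constant-free CQs $\mathcal Q_g$ and $\mathcal Q'_g$ such that
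$$\mathcal{VSEFP}(\mathcal Q_g)\equiv\mathcal{MVSEP}(\mathcal Q_g)\equiv\mathcal{VSEFP}(\mathcal Q'_g)\equiv\mathit{SAT}_g .$$
The query $\mathcal Q_g$ has two free variables and head domination. The query $\mathcal Q'_g$ uses only unary and binary predicates. □

For $\mathcal Q_g$, *finding* an optimal deletion is Turing equivalent to these problems. If there is no solution, we delete one $G$-tuple. Otherwise we repeatedly delete a tuple that leaves either a solution or a positive instance with the same view, and stop at a solution.

We now choose $g$ by Ladner's method.

**Theorem 3.4.** If P ≠ NP, there is a bound $g$ for which the problems in Theorem 3.3 are in NP, are not in P, and are not NP-hard, even under polynomial-time Turing reductions.

**Proof.** We define thresholds $0=n_0<n_1<\cdots$. For $n_k\le n<n_{k+1}$, we set $g(n)=n$ if $k$ is even, and $g(n)=n_k$ if $k$ is odd. Then $g$ is nondecreasing and $g(n)\le n$. Let $g_k$ be the function obtained by taking $n_{k+1}=\infty$.

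Enumerate the clocked polynomial-time oracle machines $\mathcal M_0,\mathcal M_1,\dots$.

- For $k=2e$, the problem $\mathit{SAT}_{g_k}$ is NP-complete. So $\mathcal M_e$, with the empty oracle, fails to decide it on some input.
- For $k=2e+1$, it is in P. So $\mathcal M_e$, with oracle $\mathit{SAT}_{g_k}$, fails to decide SAT on some input.

A fixed machine reads $n_0,\dots,n_k$ in unary and finds such an input by exhaustive search. Let $\theta_k$ be its running time, and set $n_{k+1}:=2^{\theta_k}$. This exceeds $n_k$ and every $n$ for which the search examined or queried a pair $(1^n,C)$. Since $g$ and $g_k$ agree below $n_{k+1}$, the failure persists with $g$ in place of $g_k$. Hence $\mathit{SAT}_g$ is neither in P nor NP-hard.

To compute $g(n)$, run the searches in order, stopping at the first whose input length or running time exceeds $\log_2 n$. This finds exactly the thresholds that are at most $n$, using $O(\log n)$ space. Thus $g$ is a bound, and Theorem 3.3 applies. □

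One might still hope for a test that recognizes the tractable queries, as head domination does in Theorem 1.1.

**Theorem 3.5.** If P ≠ NP, no algorithm decides, given a CQ $\mathcal Q$, whether $\mathcal{VSEFP}(\mathcal Q)$ is in P. This holds even over unary and binary predicates, and under the promise that the problem is in P or NP-complete. Without the arity restriction, the same holds for $\mathcal{MVSEP}$.

**Proof.** Given a Turing machine, let $g(n)=n$ if it halts on the empty input within $\log_2(n+1)$ steps, and $g(n)=0$ otherwise. This is a bound, and we can construct $\mathcal Q_g$ and $\mathcal Q'_g$ from the machine. Their problems are NP-complete if it halts, and in P if it does not. A tractability test would therefore decide the halting problem. □

Theorem 3.3 also gives explicit queries that do not come from diagonalization.

**Corollary 3.6.** For each $k\ge1$, some CQ has a $\beta_k\mathrm P$-complete view side-effect-free problem. For $k\ge2$, under the Exponential Time Hypothesis, this problem is neither in P nor NP-hard.

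**Proof.** Use the bound given in Section 1.2. Membership in P would solve 3-SAT on $v$ variables in time $2^{O(v^{1/k})}$. NP-hardness would solve it in quasi-polynomial time. For $k\ge2$, both contradict the hypothesis. □

## 4 VIEW-UPDATES FOR UNIONS OF CONJUNCTIVE QUERIES

With unions, a view can force every solution to encode a complete computation. In this section instances may have exogenous tuples, and UCQs are given by nonrecursive Datalog rules whose heads may contain constants.

**Definition 4.1.** A *verifier* is a polynomial-time predicate $\mathcal V(x,y)$ on binary strings with $|y|=\ell(x)$, where $\ell$ is polynomially bounded and computable in polynomial time. With $C$ ranging over circuits with $\ell(x)$ inputs, its *extension problem* is
$$\mathit{Ext}(\mathcal V):=\{(x,C)\mid \mathcal V(x,y)\text{ and }C(y)=1\text{ for some }y\}.\qquad\Box$$

The circuit will account for the solutions that an instance excludes by omitting tuples or making them exogenous. The run fitting problem of Hernich et al. (2017) has a similar role in ontology-mediated querying.

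We use Fagin's theorem in the form given by its tableau proof (Fagin, 1974; Saluja et al., 1995). For each verifier $\mathcal V$ there is a first-order sentence $\Theta$, over predicates $<$, $B$ and some auxiliary predicates, with two properties:

- In every finite model, $(<,B)$ describes a binary word $x$ of length at least two.
- The models expanding such a word $x$ are exactly the structures $\mathfrak A(x,y)$ with $\mathcal V(x,y)$. Here $\mathfrak A(x,y)$ records $y$ and the computation of $\mathcal V$, and is computable in polynomial time.

**Theorem 4.1.** For every verifier $\mathcal V$ there is a UCQ $\mathcal Q$, with constants, such that
$$\mathcal{VSEFP}(\mathcal Q)\equiv\mathcal{VCP}(\mathcal Q)\equiv\mathit{Ext}(\mathcal V),$$
where the inputs to $\mathcal{VCP}(\mathcal Q)$ may have exogenous tuples.

**Proof.** Take $\Theta$ for the verifier $\mathcal V'(\langle x,C\rangle,y):=\mathcal V(x,y)\wedge C(y)$. Codes $\langle x,C\rangle$ have length at least two, and $\mathcal V'$ rejects all other words. Replace equality in $\Theta$ with a predicate $\approx$, and add the axioms saying that $\approx$ is a congruence. Write the result, still called $\Theta$, using $\neg,\wedge,\exists$.

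A *symbol* is a predicate or a non-atomic subformula of $\Theta$. The schema has a unary predicate $\mathit{Dom}$ and, for every symbol $\psi$, two predicates $\psi^0,\psi^1$ of the same arity as $\psi$. For an atomic formula $\varphi=P(\bar u)$, we let $\varphi^b$ mean $P^b(\bar u)$. The *input predicates* are $\mathit{Dom}$ and the two copies of each of $<,B,\approx$.

The *table* of a structure contains $\psi^1(\bar a)$ when $\psi(\bar a)$ is true, and $\psi^0(\bar a)$ when it is false.

Let $\mathit{Viol}$ be the Boolean UCQ with the following disjuncts, with every variable restricted to $\mathit{Dom}$:

- $\psi^0(\bar u)\wedge\psi^1(\bar u)$, for each symbol $\psi$;
- for each negation or conjunction, every combination of values for it and its immediate subformulas that contradicts its truth table;
- $(\exists v\,\varphi)^0(\bar u)\wedge\varphi^1(\bar u,v)$, for each existential subformula;
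- $\Theta^0$.

The *requirements* $\rho(\bar u)$ are the following UCQs, one for each symbol and one for each existential subformula:
$$\psi^0(\bar u)\vee\psi^1(\bar u),\qquad\quad(\exists v\,\varphi)^0(\bar u)\ \vee\ \exists v\,(\mathit{Dom}(v)\wedge\varphi^1(\bar u,v)).$$
By induction on subformulas, an instance falsifies $\mathit{Viol}$ and meets all requirements on $\mathit{Dom}$ iff its symbol tuples over $\mathit{Dom}$ form the table of a model of $\Theta$.

The view has the rules below, for each input predicate $P$ and each requirement $\rho$. Here $\mathsf{goal}$, $\mathsf c_P$ and $\mathsf c_\rho$ are distinct constants, and $\mathit{Dom}(\bar u)$ applies $\mathit{Dom}$ to each variable. Heads are padded with a constant to a common arity, and a body containing a union stands for several rules.

$$\begin{aligned}
\mathit{Ans}(\mathsf{goal})&\leftarrow\mathit{Viol}, &
\mathit{Ans}(\mathsf c_\rho,\bar u)&\leftarrow\mathit{Dom}(\bar u),\ \rho(\bar u),\\
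\mathit{Ans}(\mathsf c_P,\bar u)&\leftarrow P(\bar u), &
\mathit{Ans}(\mathsf c_\rho,\bar u)&\leftarrow\mathit{Dom}(\bar u),\ \mathit{Viol}.
\end{aligned}$$

*From causes to extensions.* There are three kinds of answer to delete.

For $(\mathsf c_P,\bar a)$, the tuple $P(\bar a)$ must go, and further deletions cannot help. So there is one candidate solution to check.

For $(\mathsf c_\rho,\bar a)$, all $\mathit{Dom}$-tuples must stay. If $D\models\mathit{Viol}$, then $\mathit{Viol}$ must also stay true, and there is no solution. Otherwise, each witness of $\rho(\bar a)$ contains exactly one tuple whose predicate is not $\mathit{Dom}$. All these tuples must go, and again there is one candidate to check.

For $\mathsf{goal}$, we have $D\models\mathit{Viol}$. Hence $(\mathsf c_\rho,\bar a)$ is an answer for *every* requirement $\rho$ and every $\bar a$ over $\mathit{Dom}$. A subinstance is therefore a solution iff it keeps all input tuples, falsifies $\mathit{Viol}$, and meets all requirements on $\mathit{Dom}$. Tuples with an argument outside $\mathit{Dom}$ can always be kept.

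Consequently, there is no solution unless the input tuples over $\mathit{Dom}$ describe a structure in which $\approx$ is a congruence and the quotient is a word $\langle x,C\rangle$. This can be checked in polynomial time.

When it holds, the possible tables are those of the structures $\mathfrak A(\langle x,C\rangle,y)$ with $\mathcal V(x,y)$ and $C(y)=1$, pulled back from the quotient to $\mathit{Dom}$. Construct a circuit $C'(y)$ that checks two conditions on this table: it is contained in $D$, and it contains every exogenous symbol tuple over $\mathit{Dom}$. A VC-cause exists iff $(x,C\wedge C')\in\mathit{Ext}(\mathcal V)$.

*From extensions to deletions.* Given $(x,C)$, let the input tuples describe the word $\langle x,C\rangle$, with $\approx$ as equality. For every other symbol $\psi$, include both $\psi^0(\bar a)$ and $\psi^1(\bar a)$ for all $\bar a$ over $\mathit{Dom}$. Then $\mathsf{goal}$ is an answer. By the preceding analysis, it has a solution iff $(x,C)\in\mathit{Ext}(\mathcal V)$.

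Finally, $\mathcal{VSEFP}(\mathcal Q)$ is the all-endogenous case of $\mathcal{VCP}(\mathcal Q)$, which closes the cycle of reductions. □

**Corollary 4.2.** There is a UCQ $\mathcal Q$, with constants, for which $\mathcal{VCP}(\mathcal Q)$ and $\mathcal{VSEFP}(\mathcal Q)$ are polynomial-time Turing equivalent to integer factoring.

**Proof.** Let $\mathcal V(x,y)$ say that $y$ is the canonical fixed-length code of the prime factorization of $x$. This is a verifier, because primality is in P (Agrawal et al., 2004). The certificate is unique, so one factorization decides $\mathit{Ext}(\mathcal V)$. Conversely, the circuits $C(y)=y_i$ reveal the bits of the factorization. □

## 5 CONCLUSIONS

Unless P = NP, the dichotomy for view side-effects does not extend to conjunctive queries with self-joins, and no decidable condition can take the place of head domination. Through the connection of Salimi and Bertossi (2015), the same holds for the existence of view-conditioned causes in fully endogenous instances.

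Our queries are large, so dichotomies may still hold for restricted classes. Proposition 3.2 shows that, for side-effect-free deletion, allowing only unary and binary predicates is not such a restriction. We leave open the case of a single binary predicate, and that of side-effect minimization over binary predicates.

The conjunctive constructions rely on every tuple being deletable, since exogenous tuples could enforce two values for one pointer. We do not know whether CQs admit a dichotomy when exogenous tuples are allowed. UCQs do not, unless P = NP: apply Theorem 4.1 to the verifier that accepts every $y$ of length $g(|x|)$, with $g$ from Theorem 3.4. We have also not classified the problem of deciding whether a *given* tuple is a VC-cause. Finally, we do not know whether a single CQ can capture factoring.
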